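# Advantage from independent hidden distributions: the optimal rate against key-length estimates is 1/4

Claude

*Autonomous unpublished manuscript*

## Abstract

De Valroger proposed to obtain secrecy over a public channel from private distributions that the opponent does not know. He measures success by the advantage $H(X|Z)-H(X|Y)$, restricts the opponent by a "Deep Random assumption", and asks for the largest advantage per published bit. We study this question with the assumption removed. The two distributions are chosen independently from finite families, and the opponent may compute any function of the transcript with values in the partners' output alphabet. Entropies are computed under the distributions actually used, then averaged over their choice.

We prove that the largest advantage obtainable with $Q$ published bits is $Q/4+O(\log Q)$. A two-message protocol attains this rate. For $k$-bit outputs it publishes $4k$ bits, has $H(X|Y)=0$, and leaks at most $\log_2 3$ bits on average to any such opponent. We also treat opponents with $L$ possible outputs. Among protocols with uniform $k$-bit outputs and $H(X|Y)=0$, limiting the average leakage to $\delta$ costs $k+3\log_2(L/\delta)+O(1)$ published bits, provided that $\delta$ is below an absolute constant and $2^k\le L/\delta$.

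The advantage gives no key against an opponent who keeps the transcript. It does give one against an opponent who must reduce the transcript to a short record before the distributions are disclosed.

---

Two partners who share nothing cannot agree on a secret key in front of an opponent with unlimited resources. In the usual proof the opponent samples from a conditional distribution, so he needs to know the laws of the partners' private data. De Valroger [1] suggested hiding these laws, and added an assumption that limits how the opponent may reason about them.

We ask how much of this idea survives when the opponent may reason as he likes. Key agreement remains impossible. However, the entropy criterion of [1] can be met for almost all pairs of distributions, and we determine what it costs.

## I. Introduction

**The security property and the Cryptologic Limit**

In [1], two partners $A$ and $B$ communicate in public and output $X$ and $Y$. A passive opponent $\xi$ outputs an estimate $Z$, normally in the same alphabet. The target, modelled on the wiretap bound of Csiszár and Körner [3], is

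$$H(X|Z)-H(X|Y)\ge(1-\epsilon)H(X).\qquad(SP)$$

The *Cryptologic Limit* of [1] is the best ratio of the left side to the number of published bits. In its definition, $Z$ ranges over the conditional expectations computed from group-invariant priors. This restriction is the Deep Random assumption.

It is claimed in [1] that the limit lies in $(0,1]$, and its value is left open. The only published estimate that we know is the figure $0.76\cdot10^{-6}$ of [2], obtained by simulation against three fixed strategies. We do not use the theorems of [1], and we make no claim about its particular protocol.

**Earlier impossibility results**

Maurer [4] and Ahlswede and Csiszár [5] showed that independent sources yield no secret key. Panny [6] gives an elementary version of the sampling attack. Romashchenko and Zimand [7] prove a prior-free analogue in terms of Kolmogorov complexity. These results concern keys that are equal for both partners and hidden from an opponent who holds the whole transcript. They do not settle $(SP)$, which only compares $Y$ with an estimate $Z$ of the same length.

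**The security model**

The generator of $A$ selects a hidden distribution $\Phi_a$ from a finite family, with $a\sim\mu$. Independently, the generator of $B$ selects $\Phi'_b$, with $b\sim\nu$. The priors $\mu,\nu$ have full support and serve to weigh the pairs. We write $\Theta=(a,b)$ for the random pair and $\theta$ for a value of it.

The partners draw independent private data $u\sim\Phi_a$ and $v\sim\Phi'_b$ from finite sets. These data include all their coins. They then follow a binary protocol tree of depth at most $Q$, with any number of rounds. Each node belongs to one partner, who publishes a bit that depends on the node and on that partner's parameter and data. The transcript $T$ is the leaf reached. The outputs $X=X(a,u,T)$ and $Y=Y(b,v,T)$ lie in a common alphabet of size $K\ge2$. We regard the families and priors as part of the protocol.

A *strategy with $L$ values* is any function $Z=Z(T)$ taking at most $L$ values. It may depend on the protocol, including the priors, and there is no limit on its computation.

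A subscript $\theta$ means that the distributions used are those indexed by $\theta$. The advantage is

$$\Delta_\theta(Z)\triangleq H_\theta(X|Z)-H_\theta(X|Y)=I_\theta(X;Y)-I_\theta(X;Z).$$

We define

$$R(Q)\triangleq\sup_{\text{protocols with at most }Q\text{ bits}}\ \ \min_{Z\text{ with }K\text{ values}}\ \mathbb E\,\Delta_\Theta(Z),$$

where the supremum includes the choice of $K$. A protocol is *exact* if, for every $\theta$, $X$ is uniform and $H_\theta(X|Y)=0$.

Our counterpart of the Cryptologic Limit is $\lim_{Q\to\infty}R(Q)/Q$. It differs from the definition in [1] in three ways: it admits every strategy with $K$ values, it averages over the two generators, and it is a limit rather than a supremum over $Q$.

**Results**

Theorem 1 gives an exact protocol for which, against each strategy with $K$ values, $(SP)$ holds for almost all $\theta$. Theorem 2 shows that $R(Q)/Q\to1/4$. Theorem 3 shows that, among exact protocols, the leakage in Theorem 1 is optimal up to a constant factor whenever it is small. Corollary 1 converts this into a communication cost that is tight up to an additive constant.

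**Origin of the techniques**

The protocol splits an inner product into additive shares, a relation familiar from the $\mathrm{CHSH}_q$ games [8]. Its analysis combines the Hadamard matrix bound used by Chor and Goldreich [9] with the collision argument of privacy amplification [10]. The attacks use the sampling of a partner's view [4, 6], random binning [11], and the compression of samples [12, 13]. Sampling was applied to opponents with bounded storage by Dziembowski and Maurer [14]. To our knowledge, the secrecy of this protocol and the matching bounds are new.

Section II collects basic facts. Section III presents the protocol, and Section IV its optimality and its meaning. Section V concludes. The proofs of the theorems are in the two Annexes.

## II. Notations and first considerations

Logarithms are in base 2, and $y_+\triangleq\max(y,0)$. Averaging over $\Theta$ amounts to conditioning on it, so that $\mathbb E\,I_\Theta(X;Z)=I(X;Z|\Theta)$.

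Coins do not help the opponent. If $\omega$ is independent of the execution, then $I(X;Z|\Theta)\le I(X;Z|\Theta,\omega)$, and some fixed value of $\omega$ achieves at least the right side. We will describe attacks with coins and fix the coins afterwards.

Item (i) below is the standard rectangle property of protocols.

**Proposition 1.**

*(i) Given $T$, the pairs $(a,X)$ and $(b,Y)$ are independent. For each possible transcript $t$, the set $\{\theta:P_\theta(t)>0\}$ is a product $A_t\times B_t$.*

*(ii) $H(T)=I(T;a)+I(T;b)+H(T|\Theta)$.*

*(iii) If the protocol is exact, there are functions $f,g$ and permutations $\sigma_\theta$ of the alphabet such that $X=f(a,T)$, $Y=g(b,T)$, and*

$$f(a,t)=\sigma_{a,b}(g(b,t))\quad\text{for all }(a,b)\in A_t\times B_t.$$

■ The event $T=t$ is the conjunction of a condition on $(a,u)$ and a condition on $(b,v)$. Hence $P_{a,b}(T=t,X=x,Y=y)$ is a function of $(t,a,x)$ times a function of $(t,b,y)$. Multiplying by $\mu(a)\nu(b)$ gives (i).

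The parameters $a,b$ are independent both before and after conditioning on $T$. So $I(T;\Theta)=I(T;a)+I(T;b)$, which gives (ii).

In an exact protocol, $X=\sigma_\theta(Y)$ for some map $\sigma_\theta$. This map is onto because $X$ is uniform, so it is a permutation. Given $\theta$ and $t$, the outputs are independent and determine each other, so both are constant. By (i), the first constant depends only on $(a,t)$ and the second only on $(b,t)$. ■

Two features of the model cannot be dropped. The number of values of $Z$ must be limited, because $Z=T$ gives $\Delta_\theta(Z)\le0$ by (i). Each strategy must also be allowed some exceptional pairs: an opponent who guesses $b$ correctly can sample $Y$ given $(b,T)$ and do as well as $B$.

## III. Presentation of the protocol and of its secrecy

Fix integers $1\le k\le n$. Let $q=2^n$, let $F$ be the field with $q$ elements, and let $V=\mathbb F_2^k$. Fix a surjective $\mathbb F_2$-linear map $\pi:F\to V$. For $a\in F^2$, let $\Phi_a$ be the uniform distribution on $\{a\}\times F\times V$. Both partners use this family, with the uniform prior.

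The protocol $\mathcal P(n,k)$ is as follows.

***Step 1 – Generation:*** *$A$ obtains $a=(a_1,a_2)$ and draws $(a,r,s)$ from $\Phi_a$. Independently, $B$ obtains $b=(b_1,b_2)$. He needs no further coins.*

***Step 2 – First message:*** *$A$ publishes $r$, $s$ and $i=a_1+ra_2$.*

***Step 3 – Second message:*** *$B$ publishes $j=b_2+rb_1$.*

***Step 4 – Outputs:*** *$A$ outputs $X=s+\pi(a_2j)$, and $B$ outputs $Y=s+\pi(ib_1)$.*

The protocol publishes $3n+k$ bits. In characteristic 2 we have $a_2j+ib_1=a_1b_1+a_2b_2$, and therefore

$$X+Y=\pi(a\cdot b).\qquad(III.1)$$

The right side is constant once $\theta$ is fixed, and $s$ makes $X$ uniform. Thus $\mathcal P(n,k)$ is exact.

The opponent would be satisfied with $X$ plus any constant depending on $\theta$. Each $r$ shows him a line through $a$ and a line through $b$. To succeed, he must label these pairs of lines so that the labels are consistent across the $q$ directions, for many points $\theta$ at once. The next theorem says that short labels cannot do this.

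**Theorem 1.**

*In $\mathcal P(n,k)$, every strategy $Z$ with $L$ values satisfies*

$$\mathbb E\,2^{I_\Theta(X;Z)}\le1+\frac{2L}{q}.$$

*Consequently $\mathbb E\,I_\Theta(X;Z)\le\log(1+2L/q)$. For every $\tau>0$, the fraction of pairs $\theta$ with $I_\theta(X;Z)\ge\tau$ is at most $2L/\big(q(2^\tau-1)\big)$.*

Take $n=k$ and $L=2^k$. Then $4k$ bits are published and the average advantage is at least $k-\log3$. Against each strategy, $(SP)$ holds for all pairs except a fraction $2/(2^{\epsilon k}-1)$. For a fixed output length, even $k=1$, the exceptional fraction tends to zero as $n$ grows.

The generators need not be exactly uniform. If no pair has probability above $2^dq^{-4}$, the bounds hold with $L$ replaced by $2^dL$, because $2^{I_\theta}-1\ge0$.

**Parallel with conjugate bases**

For a nontrivial character $\psi$ of $F$, each $r$ defines a subspace of real functions of $\theta$, namely those of the form $\psi(a_2j)\,\gamma(i,j)$. Annex 1 shows that unit vectors from two different subspaces have inner product at most $1/q$ in absolute value. The directions $r$ thus play the role of mutually unbiased bases, and the estimate resembles those for monogamy games [15]. The protocol itself is entirely classical.

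## IV. Discussion about optimality

**The optimal rate**

**Theorem 2.**

*For every integer $Q\ge4$,*

$$\lfloor Q/4\rfloor-\log3\ \le\ R(Q)\ \le\ \frac Q4+\frac12\log(Q+1)+\frac52.$$

*In particular, $R(Q)/Q\to1/4$.*

The upper bound covers all protocols of the model, exact or not. It rests on three attacks: imitating $B$, imitating $A$, and hashing the transcript.

For an exact protocol the count is easy to describe. To defeat the first two attacks, the transcript must carry about $k$ bits of information on each of $b$ and $a$. To defeat the third, it must retain about $2k$ bits of entropy given $\Theta$. These amounts add up by Proposition 1 (ii).

**Longer estimates and smaller leakage**

For exact protocols the logarithmic loss disappears, and the opponent's alphabet may have any size.

**Theorem 3.**

*Consider an exact protocol with alphabet size $K$ and at most $Q$ published bits. Put $N=(2^Q/K)^{1/3}$. For every integer $L\ge2$, some strategy $Z$ with $L$ values satisfies*

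$$\mathbb E\,I_\Theta(X;Z)\ge2^{-13}\min(1,L/N).$$

For $\mathcal P(n,k)$ we have $N=q$. So Theorems 1 and 3 agree up to a constant factor when $L\le q$.

**Corollary 1.**

*Let $k\ge1$, $L\ge2$, $0<\delta<2^{-13}$ and $2^k\le L/\delta$. Let $Q^*$ be the least number of bits published by an exact protocol with $K=2^k$ in which every strategy with $L$ values has $\mathbb E\,I_\Theta(X;Z)\le\delta$. Then*

$$-39\ \le\ Q^*-k-3\log(L/\delta)\ \le\ 8.$$

■ Theorem 3 forces $N\ge2^{-13}L/\delta$, which is the lower bound. For the upper bound, take $n=\lceil\log(3L/\delta)\rceil\ge k$ in Theorem 1. Then $\log(1+2L/q)\le\delta$ and $3n\le3\log(L/\delta)+8$. ■

If the partners shared their hidden parameter, they could use it to select a universal hash function and apply it to a public random string. By [10], $k+\log(L/\delta)+O(1)$ published bits would then suffice. Independence of the generators therefore triples the coefficient of $\log(L/\delta)$.

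**What the advantage can be used for**

The classical sampling attack still applies. Let the opponent draw $Z$ from the law of $Y$ given $T$, averaged over $\Theta$. By Proposition 1 (i), the pairs $(X,Z)$ and $(X,Y)$ have the same averaged law, so $P(Z=X)=P(Y=X)$.

This holds for every protocol of the model, including one that repeats $\mathcal P(n,k)$ and then performs reconciliation and privacy amplification. Hence $(SP)$ does not imply key agreement against an unrestricted opponent. In our protocol the obstacle is the shift in $(III.1)$, which neither partner knows. A second run with the same parameters and a different $r$ reveals $a$ and $b$ to anyone who has kept the first transcript.

The situation changes if the opponent retains only an $m$-bit record $Z$ of the run. Let $A$ publish $a$ afterwards. Then $B$ recovers $X=Y+\pi(a\cdot b)$. Since $X$ is independent of $\Theta$, Theorem 1 gives

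$$I(X;Z,a,b)=I(X;Z|\Theta)\le\log\big(1+2^{m+1-n}\big).$$

The key is thus secret even if both parameters become public. Each partner keeps only $k$ bits from the run, however large $m$ is. Corollary 1 gives the optimal length of such a run among exact protocols.

This is not an improvement in the usual bounded storage model [14, 16]. That model would also charge each partner for the $2n$ bits of the hidden parameter.

## V. Conclusion and further directions

Against estimates in the output alphabet, the criterion $(SP)$ can be met for almost all pairs of independent hidden distributions, with no Deep Random assumption. The best asymptotic rate is exactly $1/4$.

We have not determined whether the logarithmic term in Theorem 2 is necessary, or whether a short protocol can have $R(Q)/Q>1/4$. Corollary 1 also leaves open the range $2^k>L/\delta$, where its lower bound still holds but our construction publishes $4k$ bits.

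## VI. Annex 1: Proof of Theorem 1

For $\theta=(a,b)\in F^4$ and $r\in F$, write $i_r=a_1+ra_2$ and $j_r=b_2+rb_1$. If $r\ne r'$, the map $\theta\mapsto(i_r,j_r,i_{r'},j_{r'})$ is a bijection of $F^4$, and

$$a_2=(i_r+i_{r'})/(r+r').$$

All averages in this Annex are uniform. For $\gamma:F^2\to\mathbb R$, put $\|\gamma\|^2\triangleq\mathbb E_{i,j}\,\gamma(i,j)^2$.

**Proposition 2.**

*Let $(\gamma_r)_{r\in F}$ be real functions on $F^2$.*

*(i) For every nontrivial additive character $\psi:F\to\{\pm1\}$,*

$$\mathbb E_\theta\Big(\mathbb E_r\,\psi(a_2j_r)\gamma_r(i_r,j_r)\Big)^2\le\frac2q\,\mathbb E_r\|\gamma_r\|^2.$$

*(ii) If all $\gamma_r$ are nonnegative, then*

$$\mathbb E_\theta\Big(\mathbb E_r\,\gamma_r(i_r,j_r)\Big)^2\le\big(\mathbb E_{r,i,j}\,\gamma_r(i,j)\big)^2+\frac1q\,\mathbb E_r\|\gamma_r\|^2.$$

■ (i) Put $F_r(\theta)=\psi(a_2j_r)\gamma_r(i_r,j_r)$, so that $\mathbb E_\theta F_r^2=\|\gamma_r\|^2$. For $r\neq r'$, set $c=1/(r+r')$. The bijection above gives

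$$\mathbb E_\theta F_rF_{r'}=q^{-4}\sum_{i,j,i',j'}\big[\psi(cij)\gamma_r(i,j)\big]\ \psi\big(c(ij'+i'j)\big)\ \big[\psi(ci'j')\gamma_{r'}(i',j')\big].$$

The middle factor is a $q^2\times q^2$ matrix of signs, with rows indexed by $(i,j)$. Its rows are orthogonal because $\psi$ is nontrivial, so its operator norm is $q$. The two bracketed vectors have Euclidean lengths $q\|\gamma_r\|$ and $q\|\gamma_{r'}\|$. Hence

$$|\mathbb E_\theta F_rF_{r'}|\le\|\gamma_r\|\,\|\gamma_{r'}\|/q.$$

Summing over $r,r'$ and applying the Cauchy–Schwarz inequality, we get

$$\mathbb E_\theta(\mathbb E_rF_r)^2\le\frac1{q^2}\Big(\sum_r\|\gamma_r\|^2+\frac1q\Big(\sum_r\|\gamma_r\|\Big)^2\Big)\le\frac2q\,\mathbb E_r\|\gamma_r\|^2.$$

(ii) For $r\ne r'$, the pairs $(i_r,j_r)$ and $(i_{r'},j_{r'})$ are independent and uniform. So the off-diagonal terms of the square contribute at most the first term on the right. The diagonal terms contribute the second. ■

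**Proof of Theorem 1.**

■ Averaged over $\Theta$, the transcript $(r,s,i,j)$ is uniform. Let $\bar P$ be the corresponding law of $Z$, and fix $z$ with $\bar P(z)>0$. For each character $\chi$ of $V$, define

$$\gamma^\chi_r(i,j)\triangleq\mathbb E_s\,\chi(s)\,\mathbf 1[Z(r,s,i,j)=z].$$

Parseval's identity in the variable $s$ gives

$$\sum_\chi\mathbb E_r\|\gamma_r^\chi\|^2=\bar P(z).\qquad(t1.1)$$

Since $X=s+\pi(a_2j)$, the Fourier coefficients of $x\mapsto P_\theta(X=x,Z=z)$ are

$$c_\theta(\chi)\triangleq\sum_x\chi(x)P_\theta(x,z)=\mathbb E_r\,(\chi\circ\pi)(a_2j_r)\,\gamma_r^\chi(i_r,j_r).$$

If $\chi$ is nontrivial, then so is $\chi\circ\pi$, because $\pi$ is onto. Proposition 2 (i) then applies. For the trivial character we use Proposition 2 (ii), where the mean of $\gamma^\chi_r(i,j)$ is $\bar P(z)$. With $(t1.1)$ and Parseval's identity in $x$, this gives

$$\mathbb E_\theta\Big[K\sum_xP_\theta(x,z)^2\Big]=\mathbb E_\theta\sum_\chi c_\theta(\chi)^2\le\bar P(z)^2+\frac2q\bar P(z).\qquad(t1.2)$$

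Mutual information is at most the divergence of the joint law from any product law. Taking the product of the uniform law with $\bar P$, and then using Jensen's inequality,

$$I_\theta(X;Z)\le\sum_{x,z}P_\theta(x,z)\log\frac{KP_\theta(x,z)}{\bar P(z)}\le\log\sum_{x,z}\frac{KP_\theta(x,z)^2}{\bar P(z)}.$$

By $(t1.2)$, we conclude that

$$\mathbb E\,2^{I_\Theta(X;Z)}\le\sum_z\big(\bar P(z)+2/q\big)\le1+2L/q.$$

The two consequences follow from Jensen's inequality and from Markov's inequality applied to $2^{I_\Theta}-1$. ■

## VII. Annex 2: The three attacks and the proofs of Theorems 2 and 3

**Arbitrary protocols**

Put $\lambda(y)\triangleq y+\log(y+1)+4$. We use the following result.

**Strong functional representation lemma** (Li and El Gamal [13, Theorem 1 and equation (1)]). *Let $(T,S)$ be a pair of finitely valued random variables. There are a random variable $\omega_0$, independent of $T$, and a function $S'=S'(T,\omega_0)$ such that $(T,S')$ has the law of $(T,S)$ and $H(S'|\omega_0)\le\lambda(I(T;S))$.*

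**Proof of Theorem 2.**

■ The lower bound is Theorem 1 with $n=k=\lfloor Q/4\rfloor$ and $L=2^k$.

For the upper bound, fix a protocol and put

$$k=\log K,\qquad G=I(X;Y|\Theta),\qquad\Gamma=I(T;Y|\Theta),\qquad h=-\log P_\Theta(T).$$

Let $\Delta=\min_Z\big(G-I(X;Z|\Theta)\big)$, the minimum being over strategies with $K$ values. Clearly

$$\Delta\le G.\qquad(t2.0)$$

*Phase 1: imitating $B$.* Apply the lemma to $(T,b)$, with $\omega_0$ independent of the execution, to obtain $b'$. With further independent coins, draw $Y'$ from the law of $Y$ given the transcript $T$ and the parameter value $b'$. Let $\omega$ denote all these coins.

By Proposition 1 (i), $(a,X,T,b',Y')$ has the law of $(a,X,T,b,Y)$. As $\omega$ is independent of $(X,\Theta)$,

$$I(X;Y',b'|\Theta,\omega)\ge H(X|\Theta)-H(X|Y',a,b')=H(X|\Theta)-H(X|Y,a,b)=G.$$

Removing $b'$ from the left side loses at most $H(b'|\omega)$. The strategy $Z=Y'$, with a suitable fixed $\omega$, therefore shows that

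$$\Delta\le\lambda(I(T;b)).\qquad(t2.1)$$

*Phase 2: imitating $A$.* Construct $(a',X')$ in the same way from $(T,a)$, with new coins $\omega$. Given $T$, the three pairs $(a,X)$, $(a',X')$ and $(b,Y)$ are independent, and the first two have the same law. Hence

$$\begin{aligned}I(X;Y|X',a',\Theta)&\le H(Y|X',a',b)-H(Y|T,X,X',a',\Theta)\\&=H(Y|X,\Theta)-H(Y|T,\Theta)=\Gamma-G.\end{aligned}$$

By the chain rule,

$$G\le I(X;Y,X',a'|\Theta)\le I(X;X',a'|\Theta)+\Gamma-G.$$

Since $\omega$ is independent of $(X,\Theta)$, we also have

$$I(X;X',a'|\Theta)\le I(X;X',a'|\Theta,\omega)\le I(X;X'|\Theta,\omega)+H(a'|\omega).$$

The strategy $Z=X'$, with a suitable fixed $\omega$, gives

$$\Delta\le\lambda(I(T;a))+\Gamma-G.\qquad(t2.2)$$

*Phase 3: hashing the transcript.* Let $\phi$ be a uniformly random function from transcripts to the output alphabet, and let $Z=\phi(T)$. By Proposition 1 (i) and the chain rule,

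$$G\le I(X;T|\Theta)\le I(X;Z|\Theta,\phi)+H(T|Z,\Theta,\phi).$$

For fixed $\theta$ and $t$, the expected $P_\theta$-mass of $\phi^{-1}(\phi(t))$ is at most $P_\theta(t)+1/K$. Jensen's inequality then gives

$$H(T|Z,\Theta,\phi)\le\mathbb E\log\big(1+2^{h-k}\big)\le\mathbb E(h-k)_++1.$$

Fixing a suitable $\phi$, we obtain

$$\Delta\le\mathbb E(h-k)_++1.\qquad(t2.3)$$

*Phase 4: adding the bounds.* Let $\eta=\mathbf 1[h\le k]$, which is a function of $(\Theta,T)$. For each $\theta$,

$$I_\theta(T;Y)\le1+P_\theta(\eta=1)\,H_\theta(T|\eta=1)+P_\theta(\eta=0)\,k.$$

The middle term equals $\sum_{t:\,\eta=1}P_\theta(t)\log\big(P_\theta(\eta=1)/P_\theta(t)\big)$. This is at most the expectation of $h\eta$ under $P_\theta$. Averaging over $\Theta$ yields

$$\Gamma\le1+\mathbb E\min(h,k).\qquad(t2.4)$$

Now add $(t2.0)$, $(t2.1)$, $(t2.2)$ and $(t2.3)$. The terms in $G$ cancel. Using $(t2.4)$ and $\min(h,k)+(h-k)_+=h$, we get

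$$4\Delta\le\lambda(I(T;a))+\lambda(I(T;b))+H(T|\Theta)+2.$$

By Proposition 1 (ii) and $H(T)\le Q$, the right side is at most $Q+2\log(Q+1)+10$. ■

**Exact protocols**

When the leakage is below one bit, the additive errors above are too large. We replace them with a lower bound on the information that survives random hashing.

**Proposition 3.**

*Let $W$ be finitely valued, and let $X=x(W)$ be uniform on $K\ge2$ values. Put $p(w)=P(W=w\,|\,X=x(w))$. If $\phi$ is a uniformly random function into a set of $L\ge2$ values, independent of $W$, then*

$$I(X;\phi(W)\,|\,\phi)\ge\frac1{12}\,\mathbb E\,\frac{Lp(W)}{1+Lp(W)}.$$

■ Define

$$S_{x,z}=\sum_{w:\,x(w)=x}p(w)\,\mathbf 1[\phi(w)=z],\qquad\bar S_z=\frac1K\sum_xS_{x,z}.$$

The inequality $\ln y\le2(\sqrt y-1)$ gives $D(P\|P')\ge(\log e)\sum(\sqrt P-\sqrt{P'})^2$ for any two laws $P,P'$. Also, the mean squared distance of a list of numbers from any point is at least the variance of the list. So, for fixed $\phi$,

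$$I(X;\phi(W))\ge\frac{\log e}K\sum_{x,z}\Big(\sqrt{S_{x,z}}-\sqrt{\bar S_z}\Big)^2\ge\frac{\log e}{2K^2}\sum_{x,x',z}\Big(\sqrt{S_{x,z}}-\sqrt{S_{x',z}}\Big)^2.$$

For $x\ne x'$, the variables $S_{x,z}$ and $S_{x',z}$ depend on disjoint sets of values of $\phi$, so they are independent. Averaging over $\phi$ gives

$$I(X;\phi(W)|\phi)\ge(\log e)\Big(1-\frac1K\Big)\frac1K\sum_{x,z}\operatorname{Var}\sqrt{S_{x,z}}.\qquad(p3.1)$$

Fix $x$ and $z$. The indicators $\mathbf 1[\phi(w)=z]$ are independent, each with mean $1/L$. Applying Bessel's inequality to their centred versions,

$$\operatorname{Var}\sqrt{S_{x,z}}\ge\frac1L\Big(1-\frac1L\Big)\sum_{w:\,x(w)=x}d_w^2,\qquad d_w=\mathbb E\Big[\sqrt{S^{(w)}+p(w)}-\sqrt{S^{(w)}}\Big],$$

where $S^{(w)}$ is $S_{x,z}$ with the term $w$ removed.

The function $y\mapsto\sqrt{y+p}-\sqrt y$ is convex and decreasing, and $\mathbb E\,S^{(w)}\le1/L$. Therefore

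$$d_w\ge\sqrt{1/L+p(w)}-\sqrt{1/L}\ge\frac{p(w)}{2\sqrt{1/L+p(w)}}.$$

Substitute this in $(p3.1)$ and sum over the $L$ values of $z$. We obtain the claimed expectation multiplied by

$$\frac{\log e}{4}\Big(1-\frac1K\Big)\Big(1-\frac1L\Big)\ge\frac{\log e}{16}>\frac1{12}.$$

■

**Proof of Theorem 3.**

■ Use $f$, $g$ and $\sigma_\theta$ from Proposition 1 (iii). Given $\theta$, the output $X$ is uniform and is a function of $T$. Hence $K\le2^Q$, so $N\ge1$, and the conditional probability of the observed transcript given $(\Theta,X)$ is

$$p_0\triangleq K\,P_\Theta(T).$$

Put $\alpha=\mu(A_T)$ and $\beta=\nu(B_T)$. There are at most $2^Q$ possible transcripts, so

$$\mathbb E\,\frac1{p_0\alpha\beta}=\sum_t\ \sum_{(a,b)\in A_t\times B_t}\frac{\mu(a)\nu(b)}{K\,\mu(A_t)\nu(B_t)}\le\frac{2^Q}K=N^3.$$

By Markov's inequality, $p_0\alpha\beta\ge(2N)^{-3}$ with probability at least $7/8$. Thus one of the three variables $p_0,\alpha,\beta$ is at least $1/(2N)$ with probability at least $7/24$.

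In each case we construct independent coins $\omega$ and a variable $W=W(T,\omega)$ with two properties:

- Given $(\Theta,\omega)$, the output $X$ is a function of $W$.
- The conditional probability $p$ of the observed value of $W$, given $(\Theta,\omega,X)$, satisfies

$$P\big(p\ge1/(36N)\big)\ge1/12.\qquad(t3.1)$$

*Case of $p_0$.* Take $W=T$, with no coins. Then $p=p_0$, and $(t3.1)$ holds.

*Case of $\beta$.* Let $M=\lceil2N\rceil\le3N$. Let $\omega$ be a list $b^{(1)},b^{(2)},\dots$ made of $M$ independent draws from $\nu$, followed by a fixed enumeration of all parameters of $B$. Let $J$ be the first index with $b^{(J)}\in B_T$, and put

$$W=\big(J,\ g(b^{(J)},T)\big).$$

Since $(a,b^{(J)})\in A_T\times B_T$, we have

$$X=\sigma_{a,b^{(J)}}\big(g(b^{(J)},T)\big).$$

This proves the first property. It also shows that $J$ determines $W$ once $(\Theta,\omega,X)$ is given. So $p$ is the conditional probability of the observed value of $J$. Now

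$$P(J\le M)\ge\frac7{24}\Big(1-\Big(1-\frac1{2N}\Big)^M\Big)\ge\frac7{24}\Big(1-\frac1e\Big)>\frac16.$$

On the other hand, given $(\Theta,\omega,X)$, the indices in $\{1,\dots,M\}$ of probability below $1/(12M)$ have total probability at most $1/12$. Hence $p\ge1/(12M)\ge1/(36N)$ with probability at least $1/12$, which is $(t3.1)$.

*Case of $\alpha$.* Use a list drawn from $\mu$, the first index $J$ with $a^{(J)}\in A_T$, and $W=(J,f(a^{(J)},T))$. Proposition 1 (iii), applied twice, gives

$$X=\sigma_{a,b}\circ\sigma_{a^{(J)},b}^{-1}\big(f(a^{(J)},T)\big).$$

The rest of the previous case applies unchanged.

To conclude, let $\phi$ be a uniformly random function from the finite range of $W$ into $L$ values. Given $(\Theta,\omega)$, the output $X$ is still uniform, so Proposition 3 applies conditionally. With $(t3.1)$, it gives

$$I(X;\phi(W)\,|\,\Theta,\omega,\phi)\ge\frac1{12}\cdot\frac1{12}\cdot\frac L{36N+L}\ge\frac{\min(1,L/N)}{144\cdot37}.$$

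Since $144\cdot37<2^{13}$, a suitable fixed choice of $(\omega,\phi)$ yields the required strategy. ■
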